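# When a Fitted Equation Is Causal: Generic Gaussian Errors and Arbitrary Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal model may fit the data perfectly and still be wrong, because hidden variables can imitate any distribution. We show that for non-Gaussian additive noise models such imitation requires a coincidence. We assume that the true system is acyclic and that each observed variable receives an independent additive Gaussian disturbance, however small. The hidden variables, the functional forms and the causal order are arbitrary. For almost all means and variances of the disturbances, an additive noise model with non-Gaussian errors that fits the population exactly also gives the correct interventional distributions. When some fitted errors are Gaussian, we give a necessary and sufficient graphical condition for this guarantee. Assuming finite means, we show in the same sense that a linear regression on one non-Gaussian regressor is causal, and we give observable conditions that validate adjustment by indicators of hidden confounders. For the linear regression, under moment bounds and randomly drawn disturbance parameters, we obtain a finite-sample confidence interval that is valid uniformly over the hidden structure.

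**Keywords:** Causality discovery, latent variable models, additive noise models, confounding, structural equation models

## 1 Introduction

Scientists often take a simple equation that fits well as evidence of a mechanism. Suppose a clinician finds that blood pressure is a function of hours of sleep plus an error independent of sleep. It is tempting to use that function to predict what more sleep would do. But stress may drive both variables, blood pressure may disturb sleep, and patients may differ in ways nobody has recorded. If hidden variables can act through arbitrary functions, they can reproduce any distribution (compare Suppes and Zanotti, 1981).

The usual theory of causal discovery meets this objection by assumption. It supposes that the true system lies in a restricted class, and proves that no other member of the class fits equally well. The clinician is then left without a guarantee if the true system lies outside the class.

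Silva and Scheines (2004) proposed a different standard for conclusions about hidden common causes. An inference rule must work for *every* distribution of the latent variables. It may fail only on a null set of the parameters attached to the observed variables. Their rules meet this standard when each observed variable is linear in its parents and no observed variable causes a latent one.

This paper shows that the standard can be met without either restriction, and that it can then certify an entire causal model. We keep acyclicity and one further feature of their framework: each observed variable has an error term of its own. We require this error to contain a Gaussian component, and only the mean and variance of that component are treated as generic. Everything else may be chosen by an adversary.

Our main result is that a fitted additive noise model is then causally correct, unless it contains an edge $j\to k$ such that the error of $j$ is Gaussian and every parent of $j$ is a parent of $k$. This exception is exact. Causal sufficiency, faithfulness and additivity of the true mechanisms are not assumed.

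The proof uses two observations. As a function of the mean and variance of a disturbance, the observed density solves the heat equation. Integrating the density over that mean gives the interventional density. A constraint that holds for generic parameters must therefore survive the heat flow, and we determine when additive noise can do so.

The sections are as follows:

- **Section 2: Related work** compares our guarantee with earlier ones;
- **Section 3: Problem statement and assumptions** defines the systems and the notion of soundness;
- **Section 4: Learning from additive noise** contains the main theorem and shows where it stops;
- **Section 5: Regressions and indicators** treats constraints on conditional means;
- **Section 6: Statistical learning** treats approximate fit and finite samples for a straight line;
- **Section 7: Discussion and future work** describes the limitations.

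## 2 Related work

The classical defense of faithfulness makes all parameters of a graphical model generic (Meek, 1995), and Boeken et al. (2024) give nonparametric versions. Silva and Scheines (2004) make only the measurement parameters generic. Their proofs view a tetrad constraint as a polynomial in the coefficients and error variances of observed variables, and equate its coefficients to zero. We take from them both the notion of soundness and this strategy, with a differential equation in place of the polynomial. Later work on rank constraints admits more nonlinearity in order to locate latent variables (Spirtes, 2013; Li et al., 2026).

Identifiability of linear non-Gaussian and nonlinear additive noise models is due to Shimizu et al. (2006), Hoyer et al. (2009) and Peters et al. (2014). These theorems compare models within a class. Hidden variables have been admitted when the whole system is linear (Tashiro et al., 2014; Dai et al., 2026) or has a specified additive form (Janzing et al., 2009; Maeda and Shimizu, 2021).

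Closest in aim are Janzing and Steudel (2010). For two variables, they use algorithmic information to argue that an additive fit in the wrong direction requires the distribution of the cause to be tuned to the mechanism. Schultheiss et al. (2024) and Schultheiss and Bühlmann (2024) test causal specification through residuals, and the statistics of Section 6 are of their kind. To our knowledge, no earlier theorem derives causal correctness from an additive fit against unrestricted mechanisms and hidden variables.

Our result on straight lines has older ancestors. Allen (1938) and Fix (1949) asked when regression in a linear one-factor model remains linear as the coefficients vary. Reiersøl (1950) showed that non-Gaussianity identifies a linear relation observed with error. Adjustment by indicators was developed by Kuroki and Pearl (2014), Miao et al. (2018) and Kivva et al. (2023), under assumptions about how the indicators relate to the confounder.

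Finally, Robins et al. (2003) showed that faithfulness does not give uniform consistency. Zhang and Spirtes (2003) and Spirtes and Zhang (2014) recover it by strengthening faithfulness, and Zhao (2026) studies the length of honest intervals after discovery. Our finite-sample guarantee instead averages over two parameters and is uniform in everything else.

## 3 Problem statement and assumptions

**Definition 1 (Latent variable system)** *A latent variable system consists of a random element $L$ of a standard Borel space and measurable real functions $h_1,\dots,h_n$. The observed variables are*

$$V_k=h_k(V_1,\dots,V_{k-1},L)+\theta_k+\sqrt{t_k}\,\varepsilon_k, \tag{1}$$

*where the $\varepsilon_k$ are standard Gaussian, independent of each other and of $L$. The parameters are $\vartheta=(\theta_k,t_k)_{k\le n}\in\mathbb H^n$, where $\mathbb H=\mathbb R\times(0,\infty)$.*

The numbering is the true causal order, which the analyst does not know. The element $L$ contains all other sources of randomness. Hidden mediators are covered by substituting their equations into the $h_k$. The total error of a variable need not be Gaussian, since the rest of it can be placed in $h_k$. We impose no continuity or moment conditions here.

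**Definition 2 (Soundness)** *A rule that infers a causal conclusion from a property of the observed distribution is sound if, for every system, the parameters at which the property holds and the conclusion fails form a Lebesgue null set.*

The analyst sees one distribution, generated at one unknown value of $\vartheta$. Parameters are varied only inside the proofs.

### 3.1 Additive representations

**Definition 3 (Additive representation)** *An additive representation of the observed distribution is a directed acyclic graph $G$ together with measurable functions $f_k$ such that the errors*

$$e_k=V_k-f_k(V_{\mathrm{pa}(k)})$$

*are mutually independent. It is minimal if no $f_k$ is almost everywhere a function of fewer arguments. It is causally correct if, for every set $I$ and almost every $v_I$, setting $V_I=v_I$ in the fitted equations gives the same distribution as doing so in (1).*

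Any representation can be made minimal by deleting edges. Having a representation is a property of the observed distribution alone. Our problem is to decide when this property implies causal correctness.

### 3.2 A single cause

Several results need a disturbance in only one variable.

**Definition 4 (Single-cause system)** *A single-cause system consists of a covariate vector $S$, a real variable $M$ and real potential outcomes $Y_x$. All are measurable functions of $L$, and $Y_x$ is jointly measurable in $(x,L)$. We observe $S$,*

$$X=M+\theta+\sqrt t\,\varepsilon\qquad\text{and}\qquad Y=Y_X,$$

*where $\varepsilon$ is standard Gaussian and independent of $L$. Soundness refers to $(\theta,t)\in\mathbb H$.*

The covariates may be absent. If present, they are unaffected by $X$. We do not assume that $X$ precedes $Y$: the outcome $Y_x$ may be constant in $x$, and $M$ may depend on it.

## 4 Learning from additive noise

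### 4.1 The heat equation

Let $\varphi_t$ be the $N(0,t)$ density. Write $\partial=\partial/\partial\theta$ and $H=\partial/\partial t-\tfrac12\partial^2$, and let $H_j$ be this operator in $(\theta_j,t_j)$. Define

$$p_\vartheta(v)=E\prod_{k=1}^n\varphi_{t_k}\big(v_k-h_k(v,L)-\theta_k\big). \tag{2}$$

All proofs are in the Appendix.

**Lemma 1** *The function $p_\vartheta$ is a positive density of $V$. After the intervention $V_I=v_I$, the remaining variables have density $\int p_\vartheta(v)\,d\theta_I$. For every set $A$, every $v_A$ and every bounded measurable $g$, the integral $\int g(v)p_\vartheta(v)\,dv_{A^c}$ is analytic in $\vartheta$ and is annihilated by each $H_j$.*

We always use the conditional laws given by ratios of these integrals. Vary one pair $(\theta,t)$ and fix the others. Let $p$ be the density of the conditioning variables, and let $c(\omega;\theta,t)$ be the conditional characteristic function of another variable. From $H(pc)=Hp=0$ we get

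$$Hc=u\,\partial c,\qquad u=\partial\log p. \tag{3}$$

We call a family of laws on $\mathbb R$, indexed by $\mathbb H$, a *heat family with drift $u$* if $u$ is real and analytic and the characteristic functions are jointly continuous, analytic in $(\theta,t)$, and satisfy $Hc=u\,\partial c$.

Additive noise says that conditional laws are translates of each other. Translation is hard to maintain when the drifts differ.

**Lemma 2** *Suppose two heat families, with drifts $u_0$ and $u_1$, are translates on a non-null subset of $\mathbb H$. Then $c_1=e^{i\omega d}c_0$ on all of $\mathbb H$ for a real analytic function $d$, and*

$$(u_1-u_0+i\omega\,\partial d)\,\partial c_0=\Big[i\omega(Hd-u_1\partial d)+\tfrac12\omega^2(\partial d)^2\Big]c_0. \tag{4}$$

**Lemma 3** *Let $\mu$ be a probability law on $\mathbb R$, and put $\ell_t=(\log(\mu*\varphi_t))'$. Let $r:\mathbb R^m\to\mathbb R$ be measurable with null level sets. Let $\nu(\xi)$, $\xi\in\mathbb R^m$, be jointly measurable heat families whose drift is $-\ell_t(r(\xi)-\theta)$ for almost every $\xi$.*

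*Fix a set $J$ of coordinates. Suppose that at each point of a non-null Borel subset of $\mathbb H$, almost all $\nu(\xi)$ are translates of one law, by amounts depending only on $\xi_J$. Then at least one of the following holds:*

1. *for almost every $\xi$, the law $\nu(\xi)$ does not depend on $(\theta,t)$;*
2. *$\mu*\varphi_t$ is Gaussian, and $r$ is almost everywhere a function of $\xi_J$.*

### 4.2 Certifying a causal model

Fix a directed acyclic graph $G$ and a set $\Gamma$ of its nodes. Call an edge $j\to k$ *exposed* if $j\in\Gamma$ and $\mathrm{pa}(j)\subseteq\mathrm{pa}(k)$. Consider the following rule.

> **Rule R1.** If the observed distribution has a minimal additive representation with graph $G$, whose errors are Gaussian exactly at the nodes of $\Gamma$, then that representation is causally correct.

**Theorem 1** *R1 is sound for latent variable systems if and only if no edge is exposed. When no edge is exposed, it is also sound to conclude that all edges of $G$ respect the true order, and that $h_1(v,L),\dots,h_n(v,L)$ are mutually independent for almost every $v$.*

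In particular, R1 is sound whenever all fitted errors are non-Gaussian. This covers linear non-Gaussian models as well as nonlinear ones. The independence conclusion expresses the absence of confounding: whatever hidden variables the mechanisms share, they create no dependence among the mechanisms' outputs at fixed inputs.

An edge out of a Gaussian node is protected by any parent of that node which is not a parent of the child. Such a parent plays the role it has in the visible edges of Zhang (2008) and in the adjustment rule of Entner et al. (2013).

### 4.3 One equation at a time

The whole distribution need not have an additive representation.

> **Rule R2.** If $Y=f(X,S)+e$ with $e$ independent of $X$ given $S$, and $X$ given $S=s$ is non-Gaussian for almost every $s$, then for almost every $(x,s)$ the law of $Y_x$ given $S=s$ is the law of $Y$ given $X=x,S=s$.

**Theorem 2** *R2 is sound for single-cause systems.*

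Without covariates, R2 excludes both confounding and reverse causation using two observed variables. Neither generic parameter can be dropped.

**Proposition 1** *There is a single-cause system for which R2 gives a false conclusion at $t=1$ for every $\theta$. There is another for which it gives a false conclusion at $\theta=0$ for every $t$.*

### 4.4 The Gaussian case

A Gaussian distribution cannot in general exclude confounding. It does certify that the observed variables respond linearly to intervention, which linear methods ordinarily assume.

**Theorem 3** *The following rule is sound for latent variable systems. If $V$ is multivariate Gaussian, then an acyclic linear structural equation model with jointly Gaussian, possibly correlated errors reproduces both its distribution and its interventional distributions, for every $I$ and almost every $v_I$.*

## 5 Regressions and indicators

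Constraints on conditional means can be enough. They also let us treat hidden confounders that are present and are measured by indicators.

Consider a single-cause system. Let $Z$ be a subvector of $S$, and let $\psi(x,S)\in\mathbb R^d$ be a vector of features chosen in advance. Assume that $Y_x$ and $\psi(x,S)$ are integrable for every $x$. Write $\ell(x,s)=\partial_x\log p(x\mid s)$, which the observed distribution determines.

> **Rule R3.** If $E[Y-\beta^{\top}\psi(X,S)\mid X,Z]=0$ for some $\beta$, and the $2d$ components of $E[\psi\mid X,Z]$ and $E[\psi\ell\mid X,Z]$ are linearly independent functions, then $E[Y_x\mid Z]=\beta^{\top}E[\psi(x,S)\mid Z]$ for almost every $x$.

**Theorem 4** *R3 is sound for single-cause systems satisfying these integrability conditions.*

With $Z=S$, the first premise says that a regression model is correctly specified. The simplest case is the following.

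**Corollary 1** *For single-cause systems with integrable potential outcomes, the following rule is sound. If $E[Y\mid X]=a+bX$ and $X$ is not Gaussian, then $E[Y_x]=a+bx$ for almost every $x$.*

With $S=(Z,W)$ and features depending on $(x,W)$, the first premise is the bridge equation of proximal causal inference. Its use ordinarily rests on exclusion restrictions and on completeness relative to the hidden confounder. Here it rests on the generic disturbance, on $S$ being unaffected by $X$, and on two observable premises.

For example, let $U_1,U_2$ be independent symmetric signs, and let

$$M=U_1+\sqrt2\,U_2,\qquad W=U_1+e_W,\qquad Y_x=bx+U_1+e_Y,$$

with independent centered errors. Take $\psi=(1,x,W)$ and $Z$ empty. Both premises hold for all $(\theta,t)$, and R3 certifies the slope $b$ although the regression of $Y$ on $X$ is confounded.

## 6 Statistical learning

Real regressions are at best approximately linear. We now show that the causal reading of the slope is stable.

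Take a single-cause system without covariates. Let $b$ be the population least-squares slope of $Y$ on $X$, and let $e$ be the residual. Let $\kappa_j$ be the cumulants of $X$, and put

$$F_j=E\big[e\,(X-EX)^j\big]\quad(j=2,3),\qquad D=3\kappa_3^2-2\kappa_2\kappa_4.$$

The $F_j$ measure lack of fit and vanish for a linear regression. The number $D$ is zero for Gaussian $X$, and for symmetric $X$ it is zero only when the excess kurtosis is zero. The target is the average effect of a small shift in $X$,

$$\tau=\frac{d}{ds}E[Y_{X+s}]\Big|_{s=0}.$$

We assume that, for some nonnegative function $A$ of $L$,

$$|Y_x|\le A(1+|x|)\ \text{ for all }x,\qquad E\big[(1+A)^2(1+|M|)^8\big]\le B. \tag{5}$$

The confounding bias can be written exactly in terms of derivatives of the lack of fit.

**Lemma 4** *Under (5),*

$$D\,(\tau-b)=\kappa_2\big[\,2\kappa_2(HF_3-3\,\partial F_2)-3\kappa_3HF_2\,\big]. \tag{6}$$

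A bounded analytic function is rarely small at a random point unless its derivatives are small there too. This gives the following bound.

**Theorem 5** *Fix a compact rectangle $R\subset\mathbb H$ and constants $B,K$. Let $(\theta,t)$ be drawn once, independently of everything else, from a density on $R$ bounded by $K$. There is $C=C(R,B,K)$ such that the following hold for every system satisfying (5) and every $\delta\in(0,1)$.*

*(a) For each $\eta\in(0,1/3)$, with probability at least $1-\delta$,*

$$|D|\,|\tau-b|\le C\delta^{-2}\log^4(1/\eta)\,\big(|F_2|+|F_3|+\eta\big).$$

*(b) Let hats denote sample versions from $N\ge C/\delta$ independent observations at the drawn parameters. With probability at least $1-2\delta$ over the parameters and the sample,*

$$|\hat D|\,|\tau-\hat b|\le C\delta^{-2}(\log N)^4\,\big(|\hat F_2|+|\hat F_3|+(\delta N)^{-1/2}\big).$$

Part (b) is a confidence interval for $\tau$, equal to the whole line when $\hat D=0$. Its coverage does not require a linear regression or the absence of confounding. When $F_2=F_3=0$ and $D\ne0$, its length is $O_P(N^{-1/2}\log^4N)$. Coverage is averaged over $(\theta,t)$, so there is no conflict with Robins et al. (2003).

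## 7 Discussion and future work

A generic Gaussian disturbance in each observed variable is enough to turn an additive fit with no exposed edge into a causal conclusion, whatever the hidden part of the system looks like. Several limitations remain:

- **The disturbance.** It must be Gaussian and additive on the scale at which the variable is recorded. Other shapes do not give equation (3), and we have no theorem for them.
- **Small disturbances.** The population results hold for arbitrarily small variances. The constant in Theorem 5 grows as the variance becomes small or the parameters become nearly fixed, and we have not optimized it.
- **Finite samples.** We proved a stable version only for one straight line. Theorems 1–4 concern exact population constraints.
- **Other models.** Equation (3) applies to any constraint on conditional laws. It remains to find what it certifies for post-nonlinear fits, location-scale fits and fitted models with explicit latent variables.

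## Appendix

## A Proofs

We use the following standard facts.

- An analytic function on a connected open set is zero if it vanishes on a non-null set. In one variable, uncountably many zeros suffice. A product of such functions is zero only if a factor is zero.
- $H(ab)=aHb+bHa-\partial a\,\partial b$.
- Convolution with a Gaussian is injective. The law $\mu*\varphi_t$ is Gaussian for one $t$ if and only if it is Gaussian for all $t$.
- The function $\ell_t=(\log(\mu*\varphi_t))'$ is analytic. It is neither periodic nor nondecreasing, because the density is positive and integrable. Also $\ell_t'\ge-1/t$, because $e^{x^2/2t}(\mu*\varphi_t)(x)$ is a Laplace transform and hence log-convex.

**Proof of Lemma 1.** Given $L$, the equations have the successive Gaussian conditional densities in (2). Intervening on $V_k$ deletes its factor, and so does integrating over $\theta_k$.

For complex $(\theta,t)$ near any point of $\mathbb H$, we have $|\varphi_t(z-\theta)|\le C\varphi_{t'}(z)$ for all real $z$, with fixed $C$ and $t'$. Replace every factor by this bound. Going from $k=n$ down to $1$, integrate the $k$th factor if $k\notin A$ and bound it by a constant if $k\in A$. The result is finite. So the integral is holomorphic and can be differentiated under the integral sign. Finally, $H\varphi_t(z-\theta)=0$. □

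The same bound gives joint continuity of the conditional characteristic functions, so the conditional laws are heat families.

**Proof of Lemma 2.** Take any compact rectangle that meets the given set in positive measure. By continuity there is $\omega_0>0$ such that both characteristic functions lie within $1/2$ of $1$ on the rectangle for $|\omega|\le\omega_0$. Using principal logarithms, put

$$d=\operatorname{Im}\big(\log c_1(\omega_0)-\log c_0(\omega_0)\big)/\omega_0 .$$

This function is analytic and equals the shift wherever the laws are translates. For each real $\omega$, the function $c_1-e^{i\omega d}c_0$ therefore vanishes on a non-null set, and so on the rectangle. Shifts are unique, so these definitions of $d$ agree as the rectangle grows to $\mathbb H$.

For $g=e^{i\omega d}$ we have $Hg=[i\omega Hd+\frac12\omega^2(\partial d)^2]g$. Substitute $c_1=gc_0$ into $Hc_1=u_1\partial c_1$, and use the product rule and $Hc_0=u_0\partial c_0$. This gives (4). □

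**Proof of Lemma 3.** Call $\xi$ and $\xi'$ equivalent if their laws are translates at every $(\theta,t)$. By Fubini's theorem and Lemma 2, almost every pair is equivalent. There is therefore a set $\Xi$ of full measure on which all points are equivalent and the drift formula holds. Write $d(\xi,\xi')$ for the shift.

It suffices to find one $\xi_0\in\Xi$ with $\partial c(\xi_0)\equiv0$. The bracket in (4) then vanishes for small $\omega$, and its real part gives $\partial d(\xi,\xi_0)=0$ for every $\xi\in\Xi$. Hence $\partial c(\xi)=0$, and (3) shows that $c(\xi)$ does not depend on $t$ either. We find such a point whenever alternative 2 fails.

*Case 1: $r$ is not almost everywhere a function of $\xi_J$.* Consider pairs $\xi,\xi_0$ that share their $J$ coordinates, with Lebesgue measure on the shared coordinates and the two sets of remaining coordinates. For almost every such pair, $d$ vanishes on a non-null set of parameters, hence identically. A set of such pairs of positive measure has $r(\xi)\ne r(\xi_0)$.

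Choose a pair in $\Xi$ with both properties. Its drifts are different analytic functions, since $\ell_t$ is not periodic. Equation (4) reads $(u(\xi)-u(\xi_0))\,\partial c(\xi_0)=0$, so $\partial c(\xi_0)\equiv0$.

*Case 2: $\mu*\varphi_t$ is not Gaussian.* Fix $\xi_*\in\Xi$, and put $a_\xi=\partial d(\xi,\xi_*)$. At a parameter value where $a_\xi\ne0$, equation (4) gives, for small $z=i\omega\ne0$,

$$\frac{\partial c(\xi_*)}{z\,c(\xi_*)}=\frac{Hd-u(\xi)a_\xi-a_\xi^2z/2}{u(\xi)-u(\xi_*)+a_\xi z}.$$

The left side does not involve $\xi$. The right side is a rational function of $z$ with limit $-a_\xi/2$ at infinity. So all nonzero values of $a_\xi$ at that parameter agree. That is,

$$a_\xi\,a_{\xi'}\,(a_\xi-a_{\xi'})\equiv0\quad\text{on }\mathbb H .$$

One factor must vanish identically. The analytic functions $a_\xi$ therefore divide $\Xi$ into at most two classes. Since the level sets of $r$ are null, $r$ takes uncountably many values on one class $\Xi_1$.

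Fix $\xi_0\in\Xi_1$. For $\xi\in\Xi_1$ the shift $d(\xi,\xi_0)$ does not depend on $\theta$, and (4) becomes

$$\big(u(\xi)-u(\xi_0)\big)\,\partial c(\xi_0)=i\omega\,\partial_td(\xi,\xi_0)\,c(\xi_0).$$

Suppose $\partial c(\xi_0)\ne0$ at some $(\omega,\theta_0,t)$. Fix this $\omega$ and $t$. For $\theta$ near $\theta_0$,

$$u(\xi)-u(\xi_0)=\gamma(\theta)\,\partial_td(\xi,\xi_0),\qquad \gamma=i\omega\,c(\xi_0)/\partial c(\xi_0).$$

Here $\gamma(\theta_0)\ne0$, since otherwise $\ell_t$ would be constant on an uncountable set. Differentiate in $\theta$, and put $\alpha=\gamma'(\theta_0)/\gamma(\theta_0)$. By the drift formula, $\ell_t'+\alpha\ell_t$ takes a single value at all points $r(\xi)-\theta_0$ with $\xi\in\Xi_1$. It is therefore constant on $\mathbb R$.

Since $\ell_t$ is real and nonconstant, $\alpha$ is real. Thus $\ell_t'(x)=Ce^{-\alpha x}$. We have $C<0$ because $\ell_t$ is not nondecreasing, and the bound $\ell_t'\ge-1/t$ then forces $\alpha=0$. So $\mu*\varphi_t$ is Gaussian, a contradiction. Hence $\partial c(\xi_0)\equiv0$. □

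**Proof of Theorem 1.** Suppose first that no edge is exposed. Let $\Omega$ be the set of parameters at which the premise of R1 holds.

*Measurability.* Fix a topological order of $G$, and consider the conditional law of each variable given its predecessors. An additive representation exists exactly when almost all pairs of these laws are translates, and almost all pairs with the same parent values are equal. In that case $f_k$ can be taken to be the smallest conditional median. Minimality says that the equality condition fails when any parent is removed. The translation relation and the set of possibly degenerate Gaussian laws are weakly closed. By Fubini's theorem, $\Omega$ is Borel.

If $\Omega$ is null there is nothing to prove. Otherwise we show that the conclusions hold on all of $\Omega$.

*Step 1.* Fix $j$. Let $\prec$ be a topological order of $G$ in which $j$ is preceded only by variables of smaller true index. Fix all parameters except $(\theta,t)=(\theta_j,t_j)$, in such a way that the corresponding section of $\Omega$ is non-null. We claim that for each $k\ne j$, the conditional law of $V_k$ given $V_{\prec k}$ is almost everywhere free of $(\theta,t)$.

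For $k\prec j$ this is immediate from (1). The conditional law of $V_j$ is $\mu_v*N(\theta,t)$, where $\mu_v$ is the conditional law of $h_j$ and is free of $(\theta,t)$. Take the fitted function $f_j$ at one point of the section. By injectivity of Gaussian convolution, almost every $\mu_v$ is a single law $\mu$ shifted by $f_j(v_{\mathrm{pa}(j)})$. The conditional density of $V_j$ is thus

$$(\mu*\varphi_t)(r-\theta),\qquad r=v_j-f_j(v_{\mathrm{pa}(j)}).$$

Now take the variables $k\succ j$ in order, and suppose the claim holds for those before $k$. Their conditional densities are then also free of $(\theta,t)$ almost everywhere, by using a countable dense set of parameters and continuity. Only the factor of $j$ contributes to the drift of the conditional law of $V_k$, so this drift is $-\ell_t(r-\theta)$.

Apply Lemma 3 with $\xi=v_{\prec k}$ and $J=\mathrm{pa}(k)$. Alternative 2 would imply that $j\in\Gamma$ and that $r$ is a function of $v_{\mathrm{pa}(k)}$. This requires $j\in\mathrm{pa}(k)$ and, by minimality of $f_j$, also $\mathrm{pa}(j)\subseteq\mathrm{pa}(k)$. The edge would be exposed. So alternative 1 holds, which proves the claim.

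*Step 2: the true order is a topological order of $G$.* Apply Step 1 to $j=n$, for which any topological order is allowed. In (2), $v_n$ and $\theta_n$ occur only through $v_n-\theta_n$. For $k\succ n$, the conditional law of $V_k$ is free of $\theta_n$, so it is free of $v_n$. By minimality, $n$ has no children in $G$.

Delete $n$. The remaining variables form a latent variable system. They have a minimal additive representation with graph $G-n$ and no exposed edge on a non-null set of parameters. Induction completes the step.

*Step 3: interventions.* Apply Step 1 to every $j$, using the true order. For $k\ne j$, the derivatives of $p_\vartheta(v_k\mid v_{<k})$ in $\theta_j$ and $t_j$ vanish for almost every $v$, on a non-null set of $\vartheta$. By Fubini's theorem and analyticity, for almost every $v$ they vanish for all $\vartheta$. Hence

$$p_\vartheta(v)=\prod_k\pi_k(v_{\le k};\theta_k,t_k).$$

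Each $\pi_k$ is a density in $v_k$ and depends on $v_k,\theta_k$ only through their difference. So it integrates to one over $\theta_k$. By Lemma 1, the interventional density is $\prod_{k\notin I}\pi_k$.

For $\vartheta\in\Omega$, Step 2 shows that $\pi_k$ is almost everywhere the density of $e_k$ evaluated at $v_k-f_k(v_{\mathrm{pa}(k)})$. This is causal correctness.

As a function of the vector $\theta$, expression (2) is the density of $v-h(v,L)$ plus independent Gaussian noise. We have shown that it is a product. Dividing characteristic functions by those of the noise gives the independence of the $h_k(v,L)$.

*Necessity.* Let $j\to k$ be exposed, and number the nodes in a topological order of $G$. Let $U$ be standard Gaussian. Let $w_l=0$ for $l\in\Gamma$, and let $w_l$ be uniform on $[-1,1]$ otherwise, with all these variables independent. Put

$$h_l=\sum_{m\in\mathrm{pa}(l)}v_m+w_l+U\,\mathbf 1\{l\in\{j,k\}\},\qquad R_l=V_l-\sum_{m\in\mathrm{pa}(l)}V_m .$$

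Set $c=1/(1+t_j)$. The variables $U-cR_j$ and $R_j$ are jointly Gaussian and uncorrelated. So the errors $e_k=R_k-cR_j$ and $e_l=R_l$ for $l\ne k$ are mutually independent. They are Gaussian exactly on $\Gamma$.

The fitted coefficients for $k$ are $1+c$ on $j$, $1-c$ on $\mathrm{pa}(j)$, and $1$ on its other parents. All are nonzero, so the representation is minimal with graph $G$. Under intervention on all parents of $k$, the true coefficient on $j$ is $1$. Thus R1 fails for every $\vartheta$. □

**Proof of Theorem 2.** The conditional characteristic function of $Y$ given $X=x,S=s$ is

$$c=\frac{E[e^{i\omega Y_x}\varphi_t(x-M-\theta)\mid S=s]}{E[\varphi_t(x-M-\theta)\mid S=s]}.$$

As in Lemma 1, this is a heat family. Its drift is $-\ell_t(x-\theta)$, with $\mu$ the law of $M$ given $S=s$.

The premise of R2 defines a Borel set, as above. If this set is non-null, Fubini's theorem lets us apply Lemma 3 for almost every $s$, with $\xi=\xi_J=x$ and $r(x)=x$. So $c$ is free of $(\theta,t)$. Multiplying by the denominator and integrating over $\theta$ gives $c=E[e^{i\omega Y_x}\mid S=s]$. □

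**Proof of Proposition 1.** For the first system, take independent $w$ uniform on $[-1,1]$ and $U$ standard Gaussian. Put $M=w+U$ and $Y_x=w+2U$. At $t=1$, the difference $Y-X=U-\varepsilon-\theta$ is independent of $X=w+U+\varepsilon+\theta$. So R2 reports slope one, although $X$ has no effect.

For the second, let $M$ have density $q(z)=\frac12e^{-|z|}$. The variable $T_x=(x-M)^2/2$ has density

$$\pi_x(u)=\frac{q(x+\sqrt{2u})+q(x-\sqrt{2u})}{\sqrt{2u}}.$$

Let $\rho_x$ be its convolution with the standard exponential density. For $0<s<u$ we have

$$\frac{\pi_x(s)}{\pi_x(u)}\le\sqrt{u/s}\;e^{\sqrt{2(u-s)}}\le\sqrt{u/s}\;e^{1+(u-s)/2}.$$

Consequently

$$\frac{\rho_x(u)}{\pi_x(u)}\le e\int_0^u\sqrt{u/s}\;e^{-(u-s)/2}\,ds\le C$$

for an absolute constant $C$, as one sees by splitting the integral at $u/2$.

Using an independent uniform variable, let $Y_x$ be Bernoulli with success probability $\rho_x(T_x)/(C\pi_x(T_x))$ given $M$. Then $P(Y_x=1)=1/C$. But at $\theta=0$,

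$$P(Y=1\mid X=x)=\frac{\int e^{-u/t}\rho_x(u)\,du}{C\int e^{-u/t}\pi_x(u)\,du}=\frac{t}{C(1+t)}.$$

Thus $Y$ is independent of the non-Gaussian variable $X$. The premise of R2 holds with $f=0$, and its conclusion is false for every $t$. □

**Proof of Theorem 3.** Suppose $V$ is Gaussian on a non-null set of parameters. Its characteristic function $\Phi$ is analytic in $\vartheta$ by Lemma 1. On a compact box, the mean $m$ and covariance $\Sigma$ of a Gaussian law can be read from $\log\Phi$ at finitely many small frequencies. As in Lemma 2, it follows that

$$\Phi=e^{Q},\qquad Q=i\omega^\top m-\tfrac12\omega^\top\Sigma\omega,$$

for all $\vartheta$, with $m$ and $\Sigma$ analytic.

The equation $H_k\Phi=0$ says $H_kQ=\frac12(\partial_{\theta_k}Q)^2$. Put $a_k=\partial_{\theta_k}m$. Comparing terms of degrees four, two and one in $\omega$ gives

$$\partial_{\theta_k}\Sigma=0,\qquad \partial_{t_k}\Sigma=a_ka_k^\top,\qquad \partial_{t_k}m=\tfrac12\partial_{\theta_k}a_k .$$

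By (1), the $k$th entry of $a_k$ is one and its earlier entries are zero. So $a_k$ is the $k$th column of $\partial_{t_k}\Sigma$ and is free of $\theta$. The third equation then shows that $m$ is free of $t$. The unit lower triangular matrix $T$ with columns $a_k$ is therefore constant, and

$$m=m_0+T\theta,\qquad \Sigma=\Sigma_0+T\operatorname{diag}(t)T^\top .$$

Letting $t\to0$ shows that $\Sigma_0$ is positive semidefinite. The linear system with $h(v,W)=(I-T^{-1})v+T^{-1}W$, where $W\sim N(m_0,\Sigma_0)$, has the same observed law for all $\vartheta$. By Fubini's theorem and Lemma 1, it has the same interventional laws. □

**Proof of Theorem 4.** Define

$$g_0=E[Y_x\varphi_t(x-M-\theta)\mid Z=z],\qquad g=E[\psi(x,S)\varphi_t(x-M-\theta)\mid Z=z].$$

For almost every $(x,z)$, these are analytic in $(\theta,t)$ and annihilated by $H$. Conditioning on $S$ gives

$$g=p(x\mid z)\,E[\psi\mid x,z],\qquad \partial g=-p(x\mid z)\,E[\psi\ell\mid x,z].$$

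The premises therefore say that $g_0=\beta^\top g$ almost everywhere, and that the components of $g$ and $\partial g$ are linearly independent. Both can be expressed through determinants of evaluations at tuples of points $(x,z)$, so they define a Borel set $\Omega$. Suppose it is non-null.

At each parameter in $\Omega$, there is a set of $d$-tuples of positive measure at which the evaluation matrix of $g$ is invertible and Cramer's rule returns $\beta$. By Fubini's theorem, one tuple does this on a non-null set $\Omega'\subseteq\Omega$. Choose a disc that meets $\Omega'$ in positive measure and on which the determinant is nonzero. Cramer's rule defines an analytic function $\beta$ on this disc. For almost every $(x,z)$, analyticity gives $g_0=\beta^\top g$ throughout the disc.

Applying $H$ yields

$$0=(H\beta)^\top g-(\partial\beta)^\top\partial g .$$

At points of $\Omega'$ in the disc, linear independence gives $\partial\beta=H\beta=0$. By analyticity, $\beta$ is a constant $\beta^*$ on the disc. Thus $g_0=\beta^{*\top}g$ on all of $\mathbb H$, and by uniqueness $\beta=\beta^*$ on $\Omega$. Integrating over $\theta$ gives the conclusion. □

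**Proof of Corollary 1.** Take $\psi=(1,x)$. We must show that $1,x,\ell,x\ell$ are linearly independent. Suppose $(a_0+a_1x)\ell=a_2+a_3x$. If $a_1\ne0$, then $\ell$ is constant because it has no real pole, which is impossible. If $a_1=0$ and $a_0\ne0$, then $X$ is Gaussian. So all four coefficients vanish. □

**The example of Section 5.** The first premise holds because $E[Y-bX-W\mid X]=0$. For the second, multiply the six functions by $p(x)$, take two-sided Laplace transforms, and divide by $Ee^{zX}$. The results are

$$1,\quad k,\quad \tanh z,\quad -z,\quad -1-zk,\quad -z\tanh z,$$

where $k(z)=\theta+tz+\tanh z+\sqrt2\tanh(\sqrt2z)$. The two hyperbolic tangents have disjoint infinite sets of poles, so these six functions are linearly independent.

**Proof of Lemma 4.** We have $EX=EM+\theta$ and $\kappa_2=\operatorname{Var}M+t$, while $\kappa_3$ and $\kappa_4$ are constant. Put

$$y_j=E[(X-EX)^jY]=\int(x-EX)^j\,E[Y_x\varphi_t(x-M-\theta)]\,dx .$$

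Condition (5) permits differentiation under the integral sign. The product rule gives

$$Hy_j=j\,\partial y_{j-1}+\tfrac12j(j-1)\,y_{j-2},$$

and $\tau=\partial y_0$. Define

$$\lambda_1=y_1,\qquad \lambda_2=y_2-\kappa_2y_0,\qquad \lambda_3=y_3-3\kappa_2y_1-\kappa_3y_0 .$$

Then $H\lambda_1=\tau$, $H\lambda_2=2\partial\lambda_1$ and $H\lambda_3=3\partial\lambda_2$. Also $\lambda_1=\kappa_2b$ and $F_j=\lambda_j-b\kappa_{j+1}$. Therefore

$$\begin{aligned}
\tau-b&=\kappa_2Hb,\\
HF_2&=2\kappa_2\,\partial b-\kappa_3Hb,\\
HF_3&=3\,\partial F_2+3\kappa_3\,\partial b-\kappa_4Hb .
\end{aligned}$$

Eliminating $\partial b$ and $Hb$ gives (6). □

**Proof of Theorem 5.** Constants below depend only on $R,B,K$. In a fixed complex neighborhood of $R$, we have $|\varphi_t(z-\theta)|\le Ce^{-cz^2}$ and $\operatorname{Re}\kappa_2\ge c$. By (5), the functions $y_0,b,F_2,F_3$ are holomorphic and uniformly bounded there. In particular $\tau$ is bounded on $R$, by Cauchy's estimate.

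Restrict $F=F_2$ or $F=F_3$ to a horizontal or vertical segment across $R$. Truncating its Chebyshev expansion gives a polynomial $P$ of degree at most $m$, with $1\le m\le C\log(1/\eta)$, such that $F-P$ and its first two derivatives are at most $\eta$ in absolute value on the segment.

If $P\ne0$, remove intervals of radius $\rho/(2m)$ around the real parts of its zeros, where $0<\rho\le1$. Their total length is at most $\rho$. Outside them, factoring $P$ gives

$$|P'|\le(2m^2/\rho)\,|P|,\qquad |P''|\le(2m^2/\rho)^2\,|P| .$$

These bounds hold trivially if $P=0$. In either case, outside a set of length at most $\rho$,

$$|F'|+|F''|\le C\rho^{-2}\log^4(1/\eta)\,(|F|+\eta).$$

Apply this to both functions in both directions. By Fubini's theorem, the bounds fail on a set of area at most $C\rho$. Take $\rho$ to be a small constant multiple of $\delta$, so that this set has probability at most $\delta$. Substitution into (6) proves (a).

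For (b), all the statistics are functions of the sample means of $X^j$ for $j\le4$ and of $X^jY$ for $j\le3$. By (5), these means have variance at most $C/N$, given the parameters. Put $\eta=(\delta N)^{-1/2}$. Chebyshev's inequality places all of them within $C\eta$ of their expectations with probability at least $1-\delta$.

Since $\kappa_2\ge c$, for $\delta N$ large enough the same bound holds for $\hat b,\hat D,\hat F_2,\hat F_3$. As $\tau$, $b$ and $D$ are bounded,

$$|\hat D|\,|\tau-\hat b|\le|D|\,|\tau-b|+C\eta .$$

Combining this with (a) proves (b). □
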